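\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\stitle}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dep}{dep}

\title{Collecting Telemetry Data with Optimal Lifetime Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Kulkarni and Yekhanin showed how to collect a counter repeatedly, one bit per round, with the accuracy of a single round of $\eps$-local differential privacy (LDP). Their privacy theorem compares only users who have the same behavior pattern. Between other users the privacy loss can be infinite.

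We give a mechanism that has exactly the same accuracy, on every input and in every round, and whose whole transcript obeys a pure privacy bound between any two users. For bounded $\eps$ the loss after $T$ rounds is $O(\eps+\sqrt W+W)$. Here $W$ is a variation of the counter that charges small changes quadratically and large changes linearly. The mechanism knows neither $T$ nor $W$. We prove a matching lower bound for every sequence of values: if each round keeps its distribution, then merely hiding \emph{when} the values are taken costs $\Omega(\sqrt W+W)$. For counters of large total variation $V$ we find the optimal loss with its leading constant, $(1+o(1))\tanh(\eps/2)\,V\ln(T/V)$.
\end{abstract}

\section{Introduction}

A telemetry counter, such as the daily time spent in an application, is reported many times over the life of a device. Randomizing each report protects that report, but the collector keeps all of them. What matters to the user is the privacy loss of the whole transcript.

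Ding, Kulkarni and Yekhanin~\cite{DKY} approached this problem by combining the memoization of RAPPOR~\cite{EPK} with $\alpha$-point rounding. Their main result has two parts. First, each response has the distribution of their single-round $\eps$-LDP mechanism {\sf 1BitMean}, so repetition costs no accuracy~\cite[Theorem 3]{DKY}. Second, two users with the same \emph{behavior pattern} of width $w$ are indistinguishable up to a factor $e^{w\eps}$~\cite[Theorem 4]{DKY}. The pattern is the partition of the rounds according to the rounded value of the counter, and $w$ is its number of classes. The pattern itself is unprotected. A constant counter never changes its response, so the loss between a constant and a changing counter is infinite. Output perturbation makes this loss finite, but it still grows linearly with the number of rounds, even after a single change.

\emph{We keep the first part of this result unchanged, remove the restriction to a common pattern from the second, and determine the privacy loss that results.}

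\stitle{Our results.} Let a counter take values $x(t)\in[0,m]$. Put $\rho=\frac{e^\eps-1}{e^\eps+1}$ and $\Phi(u)=\min(u^2,|u|)$, and define
\begin{equation}\label{eq:W}
W_T(x)=\max_{1\le t_0<\dots<t_r\le T}\ \sum_{j=1}^r\Phi\Big(\rho\ln T\cdot\frac{x(t_j)-x(t_{j-1})}{m}\Big),
\qquad \omega_T(x)=\sqrt{W_T(x)}+W_T(x).
\end{equation}

\begin{itemize}
\item We give an online mechanism in which every response is distributed as in {\sf 1BitMean}. For bounded $\eps$, its loss between any two sequences $x,x'$ is $O(\eps+\omega_T(x)+\omega_T(x'))$, simultaneously for all $T$ (Theorem~\ref{thm:main}).

\item This one mechanism is optimal for every sequence of values. Fix $k+1$ values and $T\ge4k^2$. Any mechanism with these response distributions, even an offline one designed for these values, has loss $\Omega(\omega_T(x))$ between two counters $x,x'$ that both run through them in order (Theorem~\ref{thm:lower}).

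\item If the pattern may be disclosed, as in~\cite{DKY}, the exponent $w\eps$ can be lowered to $O(\eps\sqrt w+\eps^2w)$. For large $w$ we find the best coefficient, which is about $0.111$ in place of $1$ when $\eps=1$ (Theorem~\ref{thm:pattern}).

\item For fixed $\eps$ and counters of total variation at most $Vm$, the optimal loss is $(1+o(1))\rho V\ln(T/V)$ as $V$ and $T/V$ grow (Theorem~\ref{thm:constant}). The order $V\ln(T/V)$ is necessary for every non-interactive protocol of the same accuracy, whatever its messages and estimator (Theorem~\ref{thm:general}).
\end{itemize}

\subsection{Model and problem statement}

There are $n$ users with independent private coins. User $i$ holds a sequence $x_i(1),x_i(2),\ldots$ in $[0,m]$, fixed in advance and revealed to the device one round at a time. In round $t$ the collector estimates $\sigma(t)=\frac1n\sum_ix_i(t)$. We write responses as signs $b(t)\in\{-1,1\}$. A mechanism is \emph{online} if it produces $b(t)$ before seeing $x(t+1)$.

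\begin{definition}
A mechanism is \emph{$\eps$-calibrated} if, for every input $x$ and every round $t$,
\begin{equation}\label{eq:cal}
\E\,b(t)=\mu(t):=\rho\Big(\frac{2x(t)}m-1\Big).
\end{equation}
\end{definition}

\stitle{Accuracy.} Condition~\eqref{eq:cal} says that $b(t)$ has the distribution of {\sf 1BitMean}. So each round on its own is $\eps$-LDP, and the collector can keep the estimator $\hat\sigma(t)=\frac m2\big(1+\frac1{\rho n}\sum_ib_i(t)\big)$ of~\cite{DKY}, which never links reports across rounds. This estimator is unbiased, with variance at most $m^2/(4\rho^2n)$. By Hoeffding's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:acc}
|\hat\sigma(t)-\sigma(t)|\le\frac m\rho\sqrt{\frac{\ln(2/\delta)}{2n}} .
\end{equation}

\stitle{Lifetime privacy loss.} Let $\Lambda_T(x,x')$ be the least $\Lambda$ such that, for every event determined by the first $T$ responses, its probabilities under $x$ and $x'$ are within a factor $e^\Lambda$. A mechanism is \emph{$\Lambda$-LDP on a set} of inputs of length $T$ if $\Lambda_T(x,x')\le\Lambda$ for all $x,x'$ in the set.

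The loss obeys the triangle inequality and does not increase under post-processing. It is subadditive over independent runs. If one of several mechanisms is chosen with probabilities that do not depend on the input, the loss is at most the largest of their losses. Finally, if a random variable $X$ selects an input from a set on which the mechanism is $\Lambda$-LDP, then its mutual information with the transcript $b$ satisfies
\begin{equation}\label{eq:info}
I(X;b)\le\min(\Lambda,\Lambda^2/2).
\end{equation}
Indeed, the Kullback--Leibler divergence between any two of the output laws is at most $\Lambda$, and also at most $\Lambda^2/2$~\cite{BS}. Now use convexity.

\stitle{Huber variation.} The function $\Phi$ is equivalent to Huber's loss. For a finite real sequence $f$, let $H(f)$ be the maximum of $\sum_j\Phi(f(t_j)-f(t_{j-1}))$ over increasing sequences of indices. Thus $W_T(x)=H(\frac12\ln T\cdot\mu)$ on the first $T$ rounds. The $\Phi$-values of the increments of $f$ over non-overlapping intervals, which may share endpoints, sum to at most $H(f)$. For $c\ge0$,
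\begin{equation}\label{eq:scale}
\min(c,c^2)\,\Phi(u)\le\Phi(cu)\le\max(c,c^2)\,\Phi(u).
\end{equation}

\subsection{Earlier work on repeated collection and overview of the mechanism}

\stitle{Protecting the whole transcript.} Joseph et al.~\cite{JRUW} stressed that the guarantee of~\cite{DKY} may give nothing to a user with an unusual pattern. They designed an interactive LDP protocol that is accurate when large groups of users sample from shared, rarely changing distributions. For worst-case Boolean sequences with at most $k$ changes, Erlingsson et al.~\cite{EFMRTT} let each user report one random level of the binary tree of~\cite{DNPR,CSS}. Their error is linear in $k$. Zhou et al.~\cite{ZWCFS} obtained the dependence $\sqrt k$ for sparse real vectors, offline.

The closest work is that of Ohrimenko, Wirth and Wu~\cite{OWW}, which builds on~\cite{BNS}. For Boolean data, known $k$ and $T$, and $\Lambda\le1$, their online $\Lambda$-LDP protocol has maximum error $O\big(\Lambda^{-1}\ln T\sqrt{k\ln(T/\delta)/n}\big)$. In our terms this is the Boolean case of Theorem~\ref{thm:main} with $\eps=O(1/(\sqrt k\ln T))$. It does not reach the accuracy of~\cite{DKY} at constant $\eps$, and it has no notion of a small change.

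On the negative side, Edmonds, Nikolov and Ullman~\cite{ENU} showed that threshold queries cost a factor $\ln T$ for non-interactive protocols with small $\Lambda$. Srinivasan and Yehudayoff~\cite{SY} found the discrepancy of the greater-than matrix by testing it against the Hilbert matrix. Our lower bound uses the same test, with an exponential moment in place of the spectral norm. This lets it cover large losses and changes of unequal size. The recent tight bounds for continual counting~\cite{BDL,HL} concern a different model, with a trusted curator.

\stitle{Our framework.} The mechanism has four components.

1) A Riesz product releases a real sequence online, at a loss governed by its sum of squares (Section~\ref{sec:riesz}).

2) A two-pointer form of $\alpha$-point rounding releases a coarse approximation of the counter (Section~\ref{sec:round}).

3) The rest of the counter is split over dyadic time scales, and one scale is reported, as in~\cite{EFMRTT}. A large change does not fit into the bias of one bit at one scale, so we carry the excess to coarser scales. Our main technical lemma shows that the carries reaching any scale are described by only $O(W_T)$ dyadic blocks (Section~\ref{sec:carry}).

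4) Random masks, which a constant counter also emits, hide where those blocks are (Section~\ref{sec:mask}).

\section{Two 1-bit mechanisms for streams}

\subsection{A mechanism for inputs with a small sum of squares}\label{sec:riesz}

Offline LDP mechanisms for the Euclidean ball go back to Duchi et al.~\cite{DJW}. We need one that answers each coordinate at once, with one sign, and does not know the radius. It uses the complex Riesz product of Salem and Zygmund~\cite{SZ}. See Blei~\cite{Blei} for the martingale property and the use of the imaginary part.

\stitle{Collection mechanism {\sf 1BitRiesz}:} The inputs are $z_1,z_2,\ldots\in[-1,1]$. Put $S_j=z_1^2+\dots+z_j^2$. While $S_j=0$, respond with independent fair signs. The remaining indices are divided into phases. A phase that opens at index $p$ has budget $E=\min(S_p,1)$, and the first $j$ with $S_j>S_p+E$ opens the next phase. Within the phase let $a=(2E)^{-1/2}$, $M_{p-1}=1$, and
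\[
M_j=1+\frac1{5a}\operatorname{Im}\prod_{u=p}^j(1+\mathrm{i}\,a z_ub_u).
\]
The response $b_j$ takes each of its two values with the corresponding probability $M_j/(2M_{j-1})$.

\begin{lemma}\label{lem:riesz}
{\sf 1BitRiesz} is well defined and online, and $\E\,b_j=z_j/5$. After $j$ inputs, its loss between $z$ and the zero sequence is at most $4\sqrt{S_j}+S_j$.
\end{lemma}

\begin{proof}
The squares of the inputs in a phase sum to at most $z_p^2+E\le2E$. The product therefore has modulus at most $\exp(a^2E)=\sqrt e$, and
\[
|M_j-1|\le\sqrt{2eE}/5\le\sqrt E/2\le1/2 .
\]
The average of $M_j$ over the two values of $b_j$ is $M_{j-1}$. So the probabilities are valid, and $(b_p,\ldots,b_j)$ has density $M_j$ with respect to fair signs. The mean of $b_j$ is the coefficient of the monomial $b_j$ in $M_j$, which is $z_j/5$.

The zero sequence produces fair signs. Phases are independent, and each adds at most $\max|\ln M_j|\le\sqrt E$ to the loss. Among phases with $S_p<1$, the value of $S_p$ more than doubles from one to the next. Together they add at most $\sqrt{S_j}/(1-2^{-1/2})\le4\sqrt{S_j}$. Among phases with $S_p\ge1$, the value of $S_p$ grows by more than $1$ each time, so there are at most $S_j$ of them.
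\end{proof}

\subsection{$\alpha$-point rounding with two pointers}\label{sec:round}

With one random threshold, a counter that oscillates near the threshold flips its response many times. Pure privacy needs a bound on the flips that holds for every threshold. We obtain one by systematic sampling~\cite{Madow}, with one pointer for increases and another for decreases.

\stitle{Collection mechanism {\sf 1BitRound}$_\lambda$:} Here $0<\lambda<1$, and the inputs are $z(t)\in[-1,1]$. Put
\[
p(t)=\frac{1+z(t)}2,\qquad D(t)=\sum_{u=2}^t\big(p(u-1)-p(u)\big)_+,\qquad U(t)=D(t)+p(t).
\]
At setup, choose one of two modes.
\begin{enumerate}
\item With probability $1-\lambda$, draw $\alpha$ uniformly from $[0,1)$. Respond with $2\big(\lfloor U(t)+\alpha\rfloor-\lfloor D(t)+\alpha\rfloor\big)-1$.
\item With probability $\lambda$, draw $\eta$ uniformly from $[0,1]$. Start from a fair sign, and flip it independently with probability $\eta$ in each later round.
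\end{enumerate}

\begin{lemma}\label{lem:round}
{\sf 1BitRound}$_\lambda$ is online, and $\E\,b(t)=(1-\lambda)z(t)$. Moreover:
\begin{enumerate}
\item[(a)] The loss between two constant inputs in $[-\zeta,\zeta]$, $\zeta<1$, is at most $\ln\frac{1+\zeta}{1-\zeta}$.
\item[(b)] Let $1\le K\le T$. Suppose that each of two inputs of length $T$ either changes at most $K$ times or satisfies $\frac12\sum_t|z(t)-z(t-1)|+2\le K$. Then the loss between them is at most $\ln(2T/\lambda)+K\ln(eT/K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $U-D=p\in[0,1]$, the difference of the floors is $0$ or $1$, with mean $p(t)$. The second mode has mean zero. This gives the mean. On a constant input the first mode repeats one sign of mean $z$, which gives (a).

Both $U$ and $D$ are nondecreasing, and their increases add up to the total variation of $p$. In the first mode a flip requires one of the floors to increase. Each floor increases by at most the increase of its pointer plus one. So under either hypothesis of (b), the first mode makes at most $K$ flips. Strings with more than $K$ flips are thus equally likely under the two inputs. A string with $j\le K$ flips has, under either input, probability at most $1$ and at least
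\[
\frac\lambda2\int_0^1\eta^j(1-\eta)^{T-1-j}\,d\eta=\frac{\lambda}{2T\binom{T-1}{j}}\ge\frac{\lambda}{2T}\Big(\frac K{eT}\Big)^K. \qedhere
\]
\end{proof}

\section{Memoization across time scales}

We first treat a bounded period. Fix an integer $L\ge1$. In Sections~\ref{sec:carry} and~\ref{sec:mask}, the rounds seen so far are $0,\ldots,M-1$ with $M\le2^L$, and the input is a sequence $f$ with $f(0)=0$ and $|f(t)|\le L$.

\subsection{Carrying large changes to coarser scales}\label{sec:carry}

A \emph{block of level $j$} is an integer interval $[a2^j,(a+1)2^j)$ with $a\in\{0,1,\ldots\}$. Its \emph{parent} is the block of level $j+1$ containing it. For a round $t$ let $t_j=2^j\lfloor t/2^j\rfloor$, and put
\[
d_j(t)=f(t_j)-f(t_{j+1}).
\]
Then $d_j$ is constant on blocks of level $j$, and $\sum_jd_j(t)=f(t)$. The terms of this sum may be large. With $\clip(u)$ denoting the point of $[-1,1]$ nearest to $u$, define bounded terms $z_j(t)$ and \emph{carries} $q_j(t)$ by
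\begin{equation}\label{eq:carry}
q_0=0,\qquad z_j=\clip(q_j+d_j),\qquad q_{j+1}=q_j+d_j-z_j .
\end{equation}
All of these are known in round $t$. In the first round of a block of level $j$ we have $d_0=\dots=d_{j-1}=0$, and hence $q_j=0$.

\begin{lemma}\label{lem:sum}
For every round $t$, we have $\sum_{j=0}^{2L-1}z_j(t)=f(t)$.
\end{lemma}

\begin{proof}
Let $w_j=f(t_j)+q_j(t)$. Then $w_0=f(t)$ and
\[
w_{j+1}=w_j-z_j=w_j-\clip\big(w_j-f(t_{j+1})\big).
\]
So $w_{j+1}$ lies between $w_j$ and $f(t_{j+1})$, and $|w_j|\le L$ for all $j$. From level $L$ on we have $f(t_j)=f(0)=0$. Each further step then moves $w_j$ one unit toward zero, or onto zero. Hence $w_{2L}=0$, and the sum telescopes.
\end{proof}

The carry $q_l$ is not constant on blocks of level $l$. The next lemma shows that it becomes constant after few subdivisions.

\begin{lemma}\label{lem:forest}
For every level $l$ there is a family $\mathcal F$ of blocks of levels $1,\ldots,l$ such that:
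\begin{enumerate}
\item[(a)] $\mathcal F$ contains the parent of each of its blocks of level less than $l$;
\item[(b)] $q_l$ is constant on the rounds of each block of level at most $l$ that is not in $\mathcal F$;
\item[(c)] $|\mathcal F|\le\frac43H(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define carries without cancellation by $\bar q_0=0$ and $\bar q_{j+1}=(\bar q_j+|d_j|-1)_+$. Since $|q_{j+1}|=(|q_j+d_j|-1)_+$, induction gives $|q_j|\le\bar q_j$. Let $i(t)$ be the largest $i\le l$ with $\bar q_i(t)=0$. Call round $t$ a \emph{witness} for its block of level $j$ if $i(t)<j\le l$. Let $\mathcal F$ consist of the blocks that have a witness. Property (a) is immediate.

For (b), take rounds $t,t'$ in a block of level $j\le l$ outside $\mathcal F$, with $\bar q_j(t)\ge\bar q_j(t')$. For all $i\ge j$ we have $d_i(t)=d_i(t')$, and therefore $\bar q_i(t)\ge\bar q_i(t')$. As $t$ is not a witness, $i(t)\ge j$. At level $i=i(t)$ we get $q_i(t)=q_i(t')=0$. From that level on, the recursions~\eqref{eq:carry} for $t$ and $t'$ coincide, so $q_l(t)=q_l(t')$.

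For (c), assign each block of $\mathcal F$ to its earliest witness. Consider a round $t$ that receives a block, and let $j(t)$ be the highest level it receives. It receives at most $n_t=j(t)-i(t)$ blocks. We have $\bar q_i(t)>0$ for $i(t)<i\le j(t)$, and $|u|\le\Phi(u)+\frac14$ for all $u$. Hence
\begin{equation}\label{eq:charge}
0<\bar q_{j(t)}(t)=\sum_{i=i(t)}^{j(t)-1}\big(|d_i(t)|-1\big)\le\sum_{i=i(t)}^{j(t)-1}\Phi(d_i(t))-\frac34n_t .
\end{equation}
The terms $d_i(t)$ here are the increments of $f$ over consecutive intervals whose union is $J_t=[t_{j(t)},t_{i(t)}]$.

The intervals $J_t$ do not overlap. To see this, let $t'<t$ both receive blocks. If $t'<t_{j(t)}$, then $J_{t'}$ ends before $J_t$ begins. Otherwise $t'$ lies in the block of level $j(t)$ assigned to $t$. It is not a witness for that block, because $t$ is the earliest one. Thus $i(t')\ge j(t)$, and $J_{t'}$ ends at $t'_{i(t')}\le t'_{j(t)}=t_{j(t)}$.

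Summing~\eqref{eq:charge} over $t$ now gives $|\mathcal F|\le\sum_tn_t\le\frac43H(f)$.
\end{proof}

\subsection{Hiding the carries behind masks}\label{sec:mask}

A \emph{mask} on a block is a random string of signs, defined recursively. At level $0$ it is a fair sign. At a higher level it is, with probability $1/3$ each, constantly $1$, constantly $-1$, or the concatenation of independent masks on the two halves.

Fix a level $l$. If $t$ is not the first round of its block of level $l$, let $\dep(t)=l-\nu$, where $2^\nu$ is the largest power of two dividing $t$. The \emph{cover process} runs independently in each block of level $l$. It draws a mask on the block in the first round. In each later round $t$, it replaces the mask by a fresh one with probability $4^{-\dep(t)}$. It responds with the value of the current mask at $t$, which has mean zero. A block has at most $2^{j-1}$ rounds with $\dep(t)=j$, so the replacement probabilities in a block sum to at most $1/2$.

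\stitle{Collection mechanism {\sf 1BitScale}$_L$:} At setup, draw $l$ uniformly from $\{0,\ldots,2L-1\}$, and independently choose one of three modes.
\begin{enumerate}
\item With probability $5/9$, use a single copy of {\sf 1BitRiesz}. In the first round of each block of level $l$, feed it $\clip(d_l)$, and memoize its answer for the whole block.
\item With probability $2/9$, run the cover process.
\item With probability $2/9$, report the remainder $r(t)=z_l(t)-\clip(d_l(t))\in[-2,2]$ as follows. In each block of level $l$, run the cover process until the first round $t^*$ with $r(t^*)\ne0$. From $t^*$ to the end of the block, respond with $\sgn(r(t)-\alpha)$. Here $\alpha$ is uniform in $[-2,2]$ and is drawn afresh for each block.
\end{enumerate}

\begin{lemma}\label{lem:scale}
{\sf 1BitScale}$_L$ is online, and $\E\,b(t)=f(t)/(18L)$. Its loss between $f$ and the zero sequence is at most $8\big(\sqrt{H(f)}+H(f)\big)$.
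\end{lemma}

\begin{proof}
Given $l$, the three modes have means $\clip(d_l(t))/5$, $0$ and $r(t)/2$. For the third mode, note that $t^*$ is determined by the input and that $r$ vanishes before it. The mean given $l$ is thus $z_l(t)/9$, and Lemma~\ref{lem:sum} gives the first claim.

It suffices to bound the loss for a fixed $l$. On a block of level $l$, the value $d_l$ is either zero or the increment of $f$ over $[t_l-2^l,t_l]$. These intervals do not overlap, and $\clip(u)^2\le\Phi(u)$. By Lemma~\ref{lem:riesz}, the first mode has loss at most $4\sqrt{H(f)}+H(f)$.

Let $P_0$ be the law of the cover process, $P$ the law of the third mode, and $\mathcal F$ the family from Lemma~\ref{lem:forest}. We claim that
\begin{equation}\label{eq:dom}
P\le216^{|\mathcal F|}P_0 .
\end{equation}
Both laws are products over the blocks of level $l$, so we consider one such block $B$. On $B$, the remainder $r$ is a function of $q_l$ that vanishes when $q_l=0$. If $r$ vanishes on all rounds of $B$, the two laws agree there. This is always the case when $B\notin\mathcal F$.

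Otherwise, let $h\ge1$ be the number of blocks of $\mathcal F$ inside $B$. They are the internal nodes of a binary tree with $h+1$ leaves, and $r$ is constant on the rounds of each leaf. For any $\alpha$, a fresh mask therefore agrees with $\sgn(r-\alpha)$ on the rounds of $B$ with probability at least $3^{-(2h+1)}\ge27^{-h}$. Next, $t^*$ is not the first round of $B$, and $r(t^*-1)\ne r(t^*)$. So all the $\dep(t^*)$ blocks of level at most $l$ that contain both rounds belong to $\mathcal F$. Hence $\dep(t^*)\le h$.

Take a string $\mathbf s$ on the rounds of $B$ with $P(\mathbf s)>0$, and let $\mathbf s^-$ be its part before $t^*$. Then $P(\mathbf s)\le P_0(\mathbf s^-)$. The cover process produces $\mathbf s$ if it produces $\mathbf s^-$, draws a suitable new mask at $t^*$, and makes no later replacement. Thus
\[
P_0(\mathbf s)\ge P_0(\mathbf s^-)\cdot4^{-h}\cdot27^{-h}\cdot\tfrac12\ge216^{-h}P(\mathbf s),
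\]
which proves~\eqref{eq:dom}.

The second and third modes together have law $(P_0+P)/2$ on input $f$, and law $P_0$ on the zero input. If $\mathcal F$ is empty, these laws are equal. Otherwise their ratio lies in $[1/2,216^{|\mathcal F|}]$. In both cases the loss is at most $|\mathcal F|\ln216\le8H(f)$.
\end{proof}

\subsection{Privacy over an unbounded period}

\stitle{Collection mechanism {\sf 1BitStream}:} Let $\lambda=(1-\rho)/4=1/(2e^\eps+2)$, and let $\mu(t)$ be as in~\eqref{eq:cal}.
\begin{enumerate}
\item Keep an \emph{anchor} $v(t)$, starting from $v(1)=\mu(1)$. If $|\mu(t)-v(t-1)|>\lambda/18$, move it to $v(t)=\mu(t)$. Otherwise keep $v(t)=v(t-1)$. Put $g(t)=(\mu(t)-v(t))/\lambda$, so that $g(1)=0$ and $|g(t)|\le1/18$.
\item At setup, choose the anchor branch with probability $1-\lambda$, and the residual branch otherwise.
\item In the anchor branch, run {\sf 1BitRound}$_\lambda$ on $v(t)/(1-\lambda)^2$. This input has absolute value at most $\rho/(1-2\lambda)=1-e^{-\eps}$.
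\item In the residual branch, divide time into consecutive epochs of $2^L-1$ rounds, for $L=1,2,4,8,\ldots$. In each epoch run a fresh copy of {\sf 1BitScale}$_L$. Feed it a zero, whose response is discarded, and then the values $18L\,g(t)$ of the epoch.
\end{enumerate}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $\eps>0$. The mechanism {\sf 1BitStream} is online and $\eps$-calibrated, so it satisfies~\eqref{eq:acc} on every input and in every round. For all $T\ge2$ and all $x,x'\in[0,m]^T$,
\[
\Lambda_T(x,x')\le2\eps+Ce^{3\eps}\big(\omega_T(x)+\omega_T(x')\big).
\]
The term $2\eps$ can be omitted when $x(1)=x'(1)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:round} and~\ref{lem:scale}, the two branches have means $v(t)/(1-\lambda)$ and $g(t)$. Hence $\E\,b(t)=v(t)+\lambda g(t)=\mu(t)$.

On a constant input, $g$ is zero and $v$ is constant. By Lemma~\ref{lem:round}(a), the loss between two constant inputs is at most $\ln(2e^\eps-1)\le2\eps$. Let $\bar x$ be the constant sequence equal to $x(1)$, and let $W=W_T(x)$. Since $1/\lambda\le4e^\eps$, the triangle inequality reduces the theorem to
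\begin{equation}\label{eq:goal}
\Lambda_T(x,\bar x)=O\big(\lambda^{-3}(\sqrt W+W)\big).
\end{equation}
We prove this for each branch, with absolute implied constants.

Suppose the anchor moves $K$ times in the first $T$ rounds. At each move, $\mu$ has changed by more than $\lambda/18$ since the previous move, or since round $1$. By~\eqref{eq:scale} and $\Phi(\ln T)\ge\frac12\ln T$,
\begin{equation}\label{eq:K}
W\ge K\,\Phi\Big(\frac{\lambda\ln T}{36}\Big)\ge\frac12\Big(\frac\lambda{36}\Big)^2K\ln T .
\end{equation}
If $K=0$, the anchor branch has no loss. If $K\ge1$, Lemma~\ref{lem:round}(b) bounds its loss by $O(\lambda^{-1}K\ln T)=O(\lambda^{-3}W)$.

For the residual branch, let $G=H(54\ln T\cdot g)$ on the first $T$ rounds. Over an interval in which the anchor does not move, the increment of $g$ is that of $\mu/\lambda$. In any sum defining $G$ there are at most $K$ other intervals, and each contributes at most $6\ln T$. By~\eqref{eq:scale} and~\eqref{eq:K},
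\[
G\le(108/\lambda)^2W+6K\ln T=O(\lambda^{-2}W).
\]
If epoch $L$ has begun by round $T$, then $T\ge2^{L/2}$, so $c_L:=L/(3\ln T)\le1$. The zero that opens its input can be read as $18L\,g(1)$. Its input up to round $T$ therefore has Huber variation at most $H(18L\,g)\le c_LG$. The numbers $c_L$ form a geometric progression. By Lemma~\ref{lem:scale}, the loss of the branch is at most
\[
\sum_L8\big(\sqrt{c_LG}+c_LG\big)=O(\sqrt G+G),
\]
which proves~\eqref{eq:goal}.
\end{proof}

\subsubsection{Choosing $\eps$ for a given budget}

The \emph{quadratic variation} of $x$ is the maximum of $\sum_j(x(t_j)-x(t_{j-1}))^2$ over increasing sequences of rounds.

\begin{corollary}\label{cor:budget}
Let $0<\Lambda\le1$, $Q\ge0$ and $T\ge2$. There is an online 1-bit mechanism that is $\Lambda$-LDP on the sequences in $[0,m]^T$ of quadratic variation at most $Qm^2$, and for which, with probability at least $1-\delta$,
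\[
\max_{t\le T}|\hat\sigma(t)-\sigma(t)|=O\bigg(\frac{m(1+\sqrt Q\ln T)}{\Lambda}\sqrt{\frac{\ln(T/\delta)}n}\bigg).
\]
\end{corollary}

\begin{proof}
These sequences have $W_T\le\rho^2Q\ln^2T$. Apply Theorem~\ref{thm:main} with $\eps=c\Lambda/(1+\sqrt Q\ln T)$ for a small absolute constant $c$, and take a union bound in~\eqref{eq:acc}.
\end{proof}

For Boolean data $Q$ is the number of changes, and we recover the bound of~\cite{OWW}. For counters, $Q$ can be much smaller than both the number of changes and the normalized total variation. The constants in our proof are large, and we make no claim about performance at practical parameter values.

\subsection{Examples}

Take $\eps\le1$ and write $\theta=\rho\ln T$. For a monotone counter that moves by $R$ in total, such as the age in days considered in~\cite{DKY}, we have $W_T=\Phi(\theta R/m)$, since $\Phi$ is superadditive on $[0,\infty)$. The loss between such counters is $O(\eps+\theta R/m)$.

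A counter that moves arbitrarily in a band of width $\gamma m$ has $W_T\le\theta^2\gamma^2T$. The loss is $O(\eps)$ as long as $\gamma\le1/(\sqrt T\ln T)$, although the total variation may be of order $m\sqrt T/\ln T$.

A counter that switches $k\ge1$ times between $0$ and $m$ has $\omega_T=\theta\sqrt k+\theta^2k$ when $\theta\le1$, and $\omega_T=\Theta(\theta k)$ when $\theta\ge1$. At constant $\eps$ the loss is thus $O(k\ln T)$. Charging every change quadratically would give $k\ln^2T$, and the carries remove this extra logarithm.

\section{Optimality for every sequence of values}

A \emph{retiming} of $a=(a_0,\ldots,a_k)\in[0,m]^{k+1}$ is a sequence $x(t)=a_{\tau(t)}$, where $\tau:\{1,\ldots,T\}\to\{0,\ldots,k\}$ is nondecreasing and onto. All retimings of $a$ have the same first value and the same $\omega_T$. By Theorem~\ref{thm:main}, for bounded $\eps$ the loss of {\sf 1BitStream} between any two of them is $O(\omega_T)$.

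\begin{theorem}\label{thm:lower}
Let $\eps>0$, $k\ge1$, $T\ge4k^2$ and $a\in[0,m]^{k+1}$. For every $\eps$-calibrated mechanism there are retimings $x,x'$ of $a$ with
\[
\Lambda_T(x,x')\ge\omega_T(x)/63 .
\]
This holds even if the mechanism is offline, responds with real numbers in $[-1,1]$, and satisfies~\eqref{eq:cal} only on the retimings of $a$.
\end{theorem}

By post-processing, the theorem also covers messages of any form from which the collector computes unbiased per-user estimates with the same range as in~\cite{DKY}. The proof rests on two lemmas.

For a step function $y$ on the circle $[0,2\pi)$, let $\tilde y$ be its conjugate function. The map $y\mapsto\tilde y$ is linear, and it sends the indicator of an arc $[\xi,\xi')$ to
\begin{equation}\label{eq:conj}
\phi\mapsto\frac1\pi\ln\left|\frac{\sin((\phi-\xi)/2)}{\sin((\phi-\xi')/2)}\right|.
\end{equation}
In particular it sends constants to zero. The first lemma is Zygmund's inequality~\cite[Chapter VII]{Zyg}, with its classical proof.

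\begin{lemma}\label{lem:zyg}
If $|y|\le1$, $|\beta|<\pi/2$ and $X$ is uniform on the circle, then $\E\,e^{\beta\tilde y(X)}\le1/\cos\beta$.
\end{lemma}

\begin{proof}
Let $u$ be the Poisson extension of $y$ to the unit disc, and $\tilde u$ its harmonic conjugate with $\tilde u(0)=0$. The function $e^{\beta\tilde u}\cos(\beta u)=\operatorname{Re}e^{-\mathrm i\beta(u+\mathrm i\tilde u)}$ is harmonic. Its mean on any circle about the origin is $\cos(\beta u(0))\le1$. Also $\cos(\beta u)\ge\cos\beta$. Let the radius tend to $1$ and apply Fatou's lemma.
\end{proof}

The Legendre transform of $-\ln\cos\beta$ is
\[
\Psi(u)=\max_{|\beta|<\pi/2}(\beta u+\ln\cos\beta)=\int_0^{|u|}\arctan v\,dv .
\]
Since $\arctan v\ge\frac\pi4\min(v,1)$ for $v\ge0$, we have $\Psi\ge\frac\pi8\Phi$. Also $\Psi(u)=(\frac\pi2-o(1))u$ as $u\to\infty$.

\begin{lemma}\label{lem:lower}
Let $N=\lfloor(T-1)/k\rfloor-1\ge2$ and $0\le i_0<\dots<i_r\le k$. If a mechanism as in Theorem~\ref{thm:lower} is $\Lambda$-LDP on the retimings of $a$, then
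\[
\min(\Lambda,\Lambda^2/2)\ge\sum_{j=1}^r\Psi\bigg(\frac{2\rho\,|a_{i_j}-a_{i_{j-1}}|}{\pi m}\ln\frac{eN}\pi\bigg).
\]
\end{lemma}

\begin{proof}
Call the passage from one round to the next a \emph{step}. A retiming is specified by the $k$ steps, out of $T-1$, at which $\tau$ advances. Let $X_1,\ldots,X_r$ be independent and uniform in $[0,2\pi)$. Let $\xi_j=2\pi J_j/N$ be the multiple of $2\pi/N$ nearest to $X_j$, so that $J_j\in\{0,\ldots,N\}$.

Build a retiming as follows. First advance $i_0$ times. Then lay out $r$ consecutive windows. Window $j$ has $N+1$ slots, numbered $0,\ldots,N$, each of $i_j-i_{j-1}$ steps. Advance at every step of slot $J_j$, and nowhere else in the window. Finally advance $k-i_r$ times and stay constant. This takes at most $(N+1)k\le T-1$ steps.

For $1\le p\le N$, consider the round between slots $p-1$ and $p$ of window $j$. The counter there is $a_{i_j}$ if $p>J_j$, and $a_{i_{j-1}}$ otherwise. Let $y_j$ be the step function that equals the response of this round on the arc $[2\pi(p-1)/N,2\pi p/N)$. Put $\Delta_j=2\rho(a_{i_j}-a_{i_{j-1}})/m$. By~\eqref{eq:cal}, the mean of $y_j$ given $X=(X_1,\ldots,X_r)$ is a constant plus $\Delta_j$ times the indicator of $[\xi_j,2\pi)$. By linearity and~\eqref{eq:conj},
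\[
\E\,\tilde y_j(X_j)=\frac{\Delta_j}\pi\Big(\E\ln\big|2\sin\tfrac{X_j-\xi_j}2\big|-\E\ln\big|2\sin\tfrac{X_j}2\big|\Big).
\]
The second expectation is zero. The distance $|X_j-\xi_j|$ is uniform in $[0,\pi/N]$, so the first expectation is at most $\E\ln|X_j-\xi_j|=-\ln(eN/\pi)<0$. Thus
\begin{equation}\label{eq:score}
\big|\E\,\tilde y_j(X_j)\big|\ge\frac{|\Delta_j|}\pi\ln\frac{eN}\pi .
\end{equation}

Let $Z=\sum_j\beta_j\tilde y_j(X_j)$ with $|\beta_j|<\pi/2$. This is an integrable function of $X$ and the transcript $b$. The Donsker--Varadhan inequality states that $I(X;b)\ge\E Z-\ln\E'e^Z$, where under $\E'$ the variables $X$ and $b$ are independent with the same marginals. Conditioning on $b$ and applying Lemma~\ref{lem:zyg} to each $X_j$ gives $\E'e^Z\le\prod_j1/\cos\beta_j$. Optimizing each $\beta_j$, we obtain
\[
I(X;b)\ge\sum_j\Psi\big(\E\,\tilde y_j(X_j)\big).
\]
The lemma follows from~\eqref{eq:score} and~\eqref{eq:info}.
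\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $N\ge T/k-2\ge2\sqrt T-2\ge\sqrt T$. Since $T\ge4$, this gives $N\ge2$ and $\ln(eN/\pi)\ge\frac13\ln T$. Let $W$ be the common value of $W_T$ on the retimings, and choose indices $i_j$ that attain it. Let $\Lambda$ be the largest loss between two retimings. By Lemma~\ref{lem:lower} and~\eqref{eq:scale},
\[
\min(\Lambda,\Lambda^2/2)\ge\frac\pi8\Big(\frac2{3\pi}\Big)^2W=\frac W{18\pi}.
\]
Hence $W\le57\Lambda$ and $\sqrt W\le6\Lambda$.
\end{proof}

\section{Privacy within a behavior pattern}

Theorem~\ref{thm:lower} shows that the cost of hiding the pattern must grow with $T$. The bound $w\eps$ of~\cite{DKY} does not grow with $T$, so for users with the same pattern it is not implied by Theorem~\ref{thm:main}. We now improve that bound in its own setting, by separate mechanisms.

Keep the rounding of~\cite{DKY}, which replaces $x(t)$ by a point $y(t)$ of the grid $\{0,s,\ldots,m\}$ with $\E\,y(t)=x(t)$. A \emph{memoization rule} draws a sign of mean $\rho(2y/m-1)$ when a rounded value $y$ first appears, and repeats it whenever $y$ recurs. Every such rule yields an $\eps$-calibrated mechanism. The rule of~\cite{DKY} draws the signs independently. Let $\Lambda(w)$ be the largest loss of a rule between two rounded sequences with the same pattern of width $w$. Put
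\[
\kappa(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u),
\]
the capacity of a binary symmetric channel with correlation $u$. It satisfies $u^2/2\le\kappa(u)\le u^2$.

\begin{theorem}\label{thm:pattern}
The following hold, with rules that depend on neither $w$ nor $T$.
\begin{enumerate}
\item[(a)] For $\eps\le2/5$, some rule has $\Lambda(w)\le20\eps\sqrt w+13\eps^2w$.
\item[(b)] For every $\eps$, some rule has $\Lambda(w)\le\kappa(\rho)w+O_\eps(\sqrt w\ln(2w))$.
\item[(c)] For $w\le m/(2s)$, every rule has $\min\big(\Lambda(w),\Lambda(w)^2/2\big)\ge w\,\kappa\big(\rho(1-2ws/m)\big)$.
\end{enumerate}
\end{theorem}

So (a) has the optimal order when $w\le m/(4s)$, and the coefficient in (b) is optimal when $w=o(m/s)$. Part (b) adapts the precomputed correlated noise of~\cite{OWW}.

\begin{proof}
For a fixed pattern, the transcript is a fixed function of the first $w$ memoized signs.

For (a), feed $5\rho(2y/m-1)$ to {\sf 1BitRiesz} for each new value $y$. This is allowed because $\rho\le\eps/2\le1/5$. We have $S_w\le25\eps^2w/4$, and Lemma~\ref{lem:riesz} with the triangle inequality gives the bound.

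For (b), generate noise signs $\chi_1,\chi_2,\ldots$ in independent groups of lengths $h_0,h_0+1,\ldots$, where $h_0=\lceil1/(1-\rho)\rceil$. With probability $1/h$, a group of length $h$ consists of fair signs. Otherwise it is uniform among the strings with $J$ plus signs, where $J$ is an unbiased rounding of $\frac h2\big(1+\frac\rho{1-1/h}\big)$ to an adjacent integer. Then $\E\chi_j=\rho$. For the $j$th new value $y$, memoize $\chi_j$ times an independent sign of mean $2y/m-1$.

By Stirling's formula, the density of a group with respect to fair signs lies between $1/h$ and $\exp(h\kappa(\rho)+O_\eps(\ln h))$. The first $w$ signs are covered by $O_\eps(\sqrt w)$ groups of total length $w+O_\eps(\sqrt w)$. Their density therefore lies between $e^{-R}$ and $e^{\kappa(\rho)w+R}$, where $R=O_\eps(\sqrt w\ln(2w))$. Multiplication by independent signs preserves both bounds, which gives (b).

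For (c), let $y(1),\ldots,y(w)$ be independent, with $y(j)$ uniform in $\{(j-1)s,\ m-(j-1)s\}$. All these sequences have the same pattern of width $w$. By independence,
\[
I(y;b)\ge\sum_jI(y(j);b(j))=\sum_j\kappa\big(\rho(1-2(j-1)s/m)\big).
\]
Now apply~\eqref{eq:info}.
\end{proof}

\section{Long deployments}

The deployment reported in~\cite{DKY} fixes $\eps$ and lets $T$ grow. In this regime we can identify the leading constant. Let $\Lambda^*(V,T)$ be the infimum of all $\Lambda$ for which some $\eps$-calibrated mechanism is $\Lambda$-LDP on the sequences $x\in[0,m]^T$ with $\sum_t|x(t)-x(t-1)|\le Vm$.

\begin{theorem}\label{thm:constant}
Fix $\eps>0$. As $V\to\infty$ and $T/V\to\infty$,
\[
\Lambda^*(V,T)=(1+o(1))\,\frac{e^\eps-1}{e^\eps+1}\,V\ln\frac TV ,
\]
whether or not the mechanism is required to be online.
\end{theorem}

\begin{proof}
For the upper bound, take $\lambda=1/V$ and run {\sf 1BitRound}$_\lambda$ on $\mu(t)/(1-\lambda)$. For large $V$ this input lies in $[-1,1]$, and the mechanism is $\eps$-calibrated. Lemma~\ref{lem:round}(b) applies with $K=\rho V/(1-\lambda)+2$. It bounds the loss by
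\[
\ln(2TV)+K\ln(eT/K)=(1+o(1))\rho V\ln(T/V).
\]
For the lower bound, let $k=\lfloor V\rfloor$ and let $a$ alternate between $0$ and $m$. Lemma~\ref{lem:lower} with $i_j=j$ gives
\[
\Lambda^*(V,T)\ge k\,\Psi\Big(\frac{2\rho}\pi\ln\frac{eN}\pi\Big)=(1-o(1))\rho V\ln(T/V). \qedhere
\]
\end{proof}

One may hope to escape this growth by changing the collector as well. For fixed $\eps$, this gains at most a constant factor.

\begin{theorem}\label{thm:general}
Let $k\ge1$, $T\ge2k+1$ and $n\ge32\pi^2/\rho^2$. Let $\mathcal X$ be the set of sequences in $\{0,m\}^T$ with $k$ changes. Suppose each user independently sends an arbitrary message that is $\Lambda$-LDP on $\mathcal X$. Suppose that from all the messages the collector estimates each $\sigma(t)$ with mean squared error at most $m^2/(4\rho^2n)$, for all inputs from $\mathcal X$. Then
\[
\Lambda\ge\frac{\rho^2k}{32}\Big\lfloor\log_2\frac{T-1}k\Big\rfloor .
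\]
\end{theorem}

\begin{proof}
Let $h=\lfloor\log_2((T-1)/k)\rfloor$. Start from $0$, lay out $k$ windows of $2^h$ steps, and make the $j$th change at an independent uniform step $X_j\in\{0,1\}^h$ of window $j$. Write $X_{j,l}$ for the $l$th most significant bit. Let $Y_i$ be the message of user $i$ on this input. By~\eqref{eq:info}, independence and the chain rule,
\[
\sum_{j,l}I(X_{j,l};Y_i\mid X_{j,<l})\le\Lambda .
\]
Sum over $i$ and average. There are $j$, $l$ and a prefix $p$ such that the numbers $I_i=I(X_{j,l};Y_i\mid X_{j,<l}=p)$ satisfy $\sum_iI_i\le n\Lambda/(kh)$.

The prefix $p$ confines the $j$th change to an interval of steps. Let $t$ be the round between its two halves. Given the prefix, the bit $X_{j,l}$ determines whether $x(t)$ is $m$ or $0$. Write the two conditional laws of $Y_i$ as $(1\pm r_i)P_i$, where $P_i$ is their average and $|r_i|\le1$. Then $I_i=\E_{P_i}\kappa(r_i)\ge\frac12\E_{P_i}r_i^2$.

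For $|\vartheta|\le1/2$, give the users independent inputs from this conditional distribution, reweighted so that $x_i(t)=m$ with probability $(1+\vartheta)/2$. The message $Y_i$ then has law $(1+\vartheta r_i)P_i$. The Fisher information of all the messages is
\[
\sum_i\E_{P_i}\frac{r_i^2}{1+\vartheta r_i}\le4\sum_iI_i\le\frac{4n\Lambda}{kh}.
\]
The estimator $2\hat\sigma(t)/m-1$ of $\vartheta$ has root mean squared error at most $1/(\rho\sqrt n)+1/\sqrt n\le2/(\rho\sqrt n)$.

The van Trees inequality~\cite{GL} states that the Bayes mean squared error is at least $1/(F+F_0)$. Here $F$ is the average Fisher information of the data, and $F_0$ is that of a smooth prior density vanishing at the endpoints. The density $2\cos^2(\pi\vartheta)$ on $[-1/2,1/2]$ has $F_0=4\pi^2$. Hence
\[
\frac{4n\Lambda}{kh}\ge\frac{\rho^2n}4-4\pi^2\ge\frac{\rho^2n}8. \qedhere
\]
\end{proof}

Theorem~\ref{thm:general} is weaker than the bound for calibrated mechanisms by a factor of order $\rho$. The leading constant of Theorem~\ref{thm:constant} and the sequence-by-sequence optimality of Theorem~\ref{thm:lower} are claimed only for calibrated mechanisms.

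\end{document}
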